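# The Exact Value of Predictions for Chasing Convex Functions with Quadratic Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

In convex function chasing with predictions, a learner sees the next $w$ hitting costs before each decision and pays for both hitting and movement. For squared Euclidean movement and well-conditioned hitting costs, the competitive ratio approaches one exponentially fast in $w$. Under the weaker condition of quadratic growth, the best known upper bound is $1+O(1/w)$, while the known lower bounds are exponentially close to one.

We close this gap. For convex costs with $\lambda$-quadratic growth, we determine the exact optimal dimension-free ratio for every $\lambda>0$ and $w\ge2$. It equals $1+(c_\lambda+o(1))/w^2$, where $c_\lambda=(\sqrt{1+16/\lambda}-1)^2/16$. A deterministic algorithm, Tapered Plan Averaging (TPA), attains this ratio, and no randomized algorithm improves on it. TPA also achieves $1+O(1/w^2)$ for arbitrary smooth convex movement costs with finite memory. When the movement cost is the squared output of a linear filter, the optimal ratio is $1+\Theta(w^{-2r})$, where $r$ is the smallest multiplicity of a zero of the filter on the unit circle. This lower bound already holds for smooth hitting costs on the real line.

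**Keywords:** Convex function chasing, predictions, quadratic growth, competitive ratio, online optimization with memory

## 1 Introduction

Convex function chasing, also called smoothed online convex optimization, models decisions that are costly to change. In round $t$, a learner picks $x_t\in\mathbb R^d$ and pays a convex hitting cost $f_t(x_t)$ plus a movement cost such as $\frac12\|x_t-x_{t-1}\|^2$. In load balancing and predictive control, the near future can often be forecast. The standard model for this is a *prediction window* of length $w$: the learner sees $f_t,\dots,f_{t+w-1}$ before choosing $x_t$. An algorithm is $C$-competitive if
$$\mathbb E[\mathrm{ALG}]\le C\cdot\mathrm{OPT}$$
on every instance, where ALG is its total cost and OPT is the least total cost of an offline sequence. The basic question is how fast the best ratio tends to one as $w$ grows.

For smooth and strongly convex hitting costs, the convergence is exponential (Lin et al., 2021, 2022). The proofs use strong convexity to show that a distant perturbation has an exponentially small effect on the current optimal decision.

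Much less is known if the costs only grow quadratically around their minimizers. In static optimization, this condition preserves the linear convergence given by strong convexity (Drusvyatskiy and Lewis, 2018; Necoara et al., 2019). For $w=1$, He et al. (2026) found the optimal ratio under this condition, and it has the same order as in the strongly convex case. For long windows, the best bound we know of is the ratio $1+O(1/w)$ of Lin, Goel and Wierman (2020), and the only lower bounds are the exponentially small ones from strongly convex instances. It has therefore been unclear even whether the convergence is polynomial or exponential.

We show that it is polynomial of order $w^{-2}$, and we compute the optimal ratio exactly. We then determine how the exponent depends on the movement cost.

### 1.1 Main results

Throughout, each $f_t$ is convex and nonnegative, and it has $\lambda$-quadratic growth around its minimizer $v_t$:
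$$f_t(x)\ge f_t(v_t)+\frac\lambda2\|x-v_t\|^2\qquad\text{for all }x.\tag{1}$$

**Squared Euclidean movement.** Let $C^*(\lambda,w)$ be the best ratio achievable in all dimensions for the movement cost $\frac12\|x_t-x_{t-1}\|^2$. For $w\ge2$, $q>0$, $\beta\in[0,\frac12]$ and $\varepsilon\in[0,1]$, put
$$\theta=\frac{(1-\varepsilon)^2}{(1+q)(w-1)}+\frac{\varepsilon^2}{q(1-\beta)},\qquad \eta=\frac{\theta^2}{1+\theta},\qquad \delta=\min\left\{\varepsilon,\sqrt{q\beta(1-\beta)\eta}\right\},\tag{2}$$
and define
$$\phi_w(q)=\min_{\beta,\varepsilon}\ \frac{(1+q)\eta}{q+\delta}.\tag{3}$$
The function $\phi_w$ is a decreasing bijection of $(0,\infty)$ (Lemma 10). Let $q^*=q^*(\lambda,w)$ solve $\phi_w(q)=\lambda$.

**Theorem 1.** *For every $\lambda>0$ and $w\ge2$, TPA is $(1+q^*)$-competitive in every dimension. No randomized algorithm achieves a smaller ratio in all dimensions. Hence $C^*(\lambda,w)=1+q^*$.*

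The next corollary makes the value explicit. Write $F_n(q)=n^2q(1+q)+\frac n2\sqrt q$.

**Corollary 2.** *For every $\lambda>0$ and $w\ge2$, we have $F_{w-1}(q^*)\le1/\lambda\le F_w(q^*)$. Consequently, with absolute constants,*
$$C^*(\lambda,w)-1=\Theta\left(\min\left\{\frac1{w\sqrt\lambda},\ \frac1{\lambda w^2},\ \frac1{\lambda^2w^2}\right\}\right).$$
*Moreover,*
$$\lim_{w\to\infty}w^2\big(C^*(\lambda,w)-1\big)=\frac{\big(\sqrt{1+16/\lambda}-1\big)^2}{16}.$$

For fixed $\lambda$, a window of order $q^{-1/2}$ is thus necessary and sufficient for the ratio $1+q$. The previous guarantee required a window of order $q^{-1}$. For large $\lambda$, a single predicted function lowers the excess ratio from $\Theta(1/\lambda)$ at $w=1$ (He et al., 2026) to $\Theta(1/\lambda^2)$.

**General movement costs.** The rate $w^{-2}$ is achievable even if the movement cost is not quadratic and is not known in advance.

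**Theorem 3.** *Let the movement cost in round $t$ be $M_t(x_t,\dots,x_{t-m})$, where $M_t$ is nonnegative, convex and $\ell$-smooth, and is revealed together with $f_t$. Put $\kappa=\ell/\lambda$. For every $w\ge1$, a deterministic algorithm achieves the ratio*
$$1+\big(10m\kappa+\sqrt{2m\kappa}\big)\frac{m^2}{w^2}.$$

Particular movement costs allow faster rates. A *filter* is a real polynomial $D(X)=\sum_{i=0}^mc_iX^i$ with $c_0=1$ and $m\ge1$. Its movement cost is $\frac12\|\sum_ic_ix_{t-i}\|^2$. This is the structured memory model of Shi et al. (2020) with scalar coefficients. Equivalently, the learner steers a linear system and pays for the squared input.

**Theorem 4.** *Fix a filter $D$ and constants $L>\lambda>0$.*

1. *Suppose that $D$ has a zero on the unit circle, and let $r$ be the smallest multiplicity of such a zero. Then TPA achieves the ratio $1+O(w^{-2r})$. In every dimension $d\ge1$, every randomized algorithm has ratio $1+\Omega(w^{-2r})$, even on $L$-smooth hitting costs.*
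2. *If $D$ has no zero on the unit circle, then TPA achieves the ratio $1+O(e^{-\tau w})$ for some $\tau>0$.*

*The bounds are for $w\to\infty$, with constants depending only on $D$, $\lambda$ and $L$.*

Penalizing velocity, acceleration or jerk therefore gives the rate $w^{-2}$, $w^{-4}$ or $w^{-6}$, respectively. Smoothness of the hitting costs does not restore exponential convergence, however close $L$ is to $\lambda$.

### 1.2 Key techniques

**Upper bounds.** TPA makes a new plan whenever a function is revealed. It plays a weighted average of its last $w$ plans and the current minimizer, so each revision is phased in over $w$ rounds.

This suggests the rate $w^{-2}$. Phasing in a displacement of size one costs about $1/w$. A comparator that moves more slowly must stay away from the minimizers for about $w$ rounds, at a cost of about $\lambda w$.

The difficulty is that revisions from different rounds interact. We choose each plan by a minimax rule that removes this interaction. What remains is one quadratic inequality about a single revision, which we call a *certificate*.

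**Lower bounds.** If no weights satisfy this inequality, duality gives one vector-valued revision that defeats all weights. We superimpose time shifts of it along a random path in a wide tree. The hitting costs force the learner to play a flow in the tree, and the expected flow along the true path is itself a feasible choice of weights. The certificate is therefore necessary for every algorithm.

**Organization.** Sections 2 and 3 cover earlier work and the model. Section 4 presents TPA and the certificate. Section 5 proves Theorem 1, Section 6 proves Theorems 3 and 4, and Section 7 concludes. The remaining proofs are in Appendix A.

## 2 Related work

**Predictions.** Averaging several finite-horizon plans goes back to Lin et al. (2012) and Chen et al. (2016). Lin, Goel and Wierman (2020) synchronize such plans at the minimizers and obtain $1+O(1/w)$ under a growth condition and an approximate triangle inequality. Their randomized variant also covers nonconvex costs, which we do not treat. Under strong convexity and smoothness, exponential convergence is known for dynamic regret (Li et al., 2021) and for the competitive ratio (Lin et al., 2021, 2022).

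**Quadratic growth without predictions.** For $w=1$, Goel et al. (2019) found the optimal ratio for strongly convex costs, and Zhang et al. (2021) proved the bounds $1+4/\lambda$ and $1+2/\sqrt\lambda$ under quadratic growth. He et al. (2026) obtained the exact ratio, and we use two of their techniques. The first is to give the minimizer a weight $\delta$ and to spend a multiple $q+\delta$ of the comparator's hitting cost through (1). The second is to construct hard instances from a high-dimensional random sequence with deterministic norms, taking a maximum with a quadratic to enforce (1). Setting $\varepsilon=1$ and $\beta=(1+q)\delta^2/(1+q\delta^2)$ turns the objective in (3) into their expression for $w=1$.

**Memory and control.** Shi et al. (2020) give constant ratios for structured memory under strong convexity. For known quadratic costs, optimal competitive controllers are given by Goel and Hassibi (2021) and, through a Nehari problem, by Sabag et al. (2022). Like the Nehari criterion, our certificate concerns a single cut between past and future.

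**Minimax analysis.** Maintaining a potential by exchanging a minimum and a maximum is standard in regret analysis (Abernethy et al., 2009; Rakhlin et al., 2012). We apply this step to a potential that ranges over entire comparator sequences.

## 3 Preliminaries

**Notation.** Norms are Euclidean. Sequences are indexed by $\mathbb Z$, products of sequences are pointwise, and $\|y\|^2=\sum_t\|y_t\|^2$. A Laurent series $Q(X)=\sum_iQ_iX^i$ acts by $(Qy)_t=\sum_iQ_iy_{t-i}$. Squared Euclidean movement corresponds to the filter $\Delta=1-X$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

**Assumption 1.** Each $f_t:\mathbb R^d\to[0,\infty]$ is closed, proper and convex, and satisfies (1).

**Assumption 2.** The decisions $x_t$ with $t\le0$ are given and shared with the comparator. Before round $t$, the learner sees the costs of rounds $t,\dots,\min\{t+w-1,T\}$.

Infinite values allow closed convex feasible sets. Our algorithms do not need $T$ in advance. Our lower bounds use finite-valued costs and an oblivious adversary, and they hold even if $T$ is announced.

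**Normal form.** For a filter $D$, set $v_t=x_t$ for $t\le0$, and put
$$y_t=x_t-v_t,\qquad h_t(y)=f_t(v_t+y)-f_t(v_t),\qquad b_t=(Dv)_t.$$
The total cost is $\sum_tf_t(v_t)+J(y)$, where
$$J(y)=\sum_{t=1}^T\Big(h_t(y_t)+\frac12\|b_t+(Dy)_t\|^2\Big),\qquad y_t=0\ \text{ for }t\le0.\tag{4}$$
Here $h_t(0)=0$ and $h_t\ge\frac\lambda2\|\cdot\|^2$. Since $f_t(v_t)\ge0$, a ratio $C\ge1$ for $J$ implies the same ratio for the original cost. Conversely, every sequence of such pairs $(h_t,b_t)$ comes from an instance with $f_t(v_t)=0$. Indeed, $c_0=1$, so $b_1,\dots,b_t$ determine $v_t$.

**Two tools.** Completing the square gives, for $C>\sigma^2$,
$$\max_a\big\{\|\sigma a-u\|^2-C\|a\|^2\big\}=\frac{C}{C-\sigma^2}\|u\|^2.\tag{5}$$
We also use the minimax theorem (Sion, 1958). If a real function on a product of two compact convex sets is convex and lower semicontinuous in the first variable and linear in the second, then its min-max equals its max-min.

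## 4 An exact characterization

A *taper* is a vector with $1\ge s_0\ge\dots\ge s_{w-1}\ge0$. We extend it by $s_j=s_0$ for $j<0$ and $s_j=0$ for $j\ge w$, and we write $(Sy)_t=s_{-t}y_t$. Informally, $s_j$ is the fraction of a revision that is adopted $j$ rounds before the function that causes it.

**Definition 5.** Let $C=1+q>1$ and $\mu=(C-s_0)\lambda$. A taper $s$ is a *$C$-certificate* if every finitely supported real sequence $y$ satisfies
$$\sum_{t<0}\|(DSy)_t\|^2+\frac Cq\sum_{t\ge0}\|(D(y-Sy))_t\|^2\ \le\ C\sum_{t<0}\|(Dy)_t\|^2+\mu\|y\|^2.\tag{6}$$

The inequality extends to vector-valued sequences coordinate by coordinate, and to square-summable sequences by continuity.

**Theorem 6.** *Fix a filter $D$, $\lambda>0$, $w\ge1$ and $C>1$. A $C$-competitive algorithm exists in every dimension if and only if a $C$-certificate exists.*

The two directions are Lemmas 7 and 8.

### 4.1 Tapered Plan Averaging

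Fix a $C$-certificate and put $\pi_j=s_j-s_{j+1}\ge0$. When $f_k$ is revealed, the algorithm chooses a plan $p^k=(p^k_t)_{t\in I_k}$, where
$$I_k=\{t\ge1:\pi_{k-t}>0\}\subseteq\{k-w+1,\dots,k\}.$$
Let $Y_k$ be the convex set of finitely supported sequences $y$ with $y_t=0$ for $t\le0$ and $h_t(y_t)<\infty$ for $1\le t\le k$. For $y\in Y_k$, define
$$z^k_t=s_0y_t+\sum_{i\le k:\ t\in I_i}\pi_{i-t}\,(p^i_t-y_t).\tag{7}$$
This is the path that would be played if every later plan were equal to $y$. The potential is
$$\begin{aligned}\Psi_k(y)={}&\sum_{i=1}^k\sum_{t\in I_i}\pi_{i-t}\big(h_t(p^i_t)-h_t(y_t)\big)\\&+\frac12\sum_{t=1}^k\Big(\|b_t+(Dz^k)_t\|^2-C\|b_t+(Dy)_t\|^2\Big)+\frac C{2q}\sum_{t>k}\|(D(y-z^k))_t\|^2-\frac\mu2\|y\|^2.\end{aligned}\tag{8}$$
It involves only the first $k$ functions.

> **Algorithm 1: Tapered Plan Averaging**
>
> **Input:** a ratio $C$ and a $C$-certificate $s$.
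>
> In round $t=1,2,\dots$:
> 1. If fewer than $w$ functions remain, play an optimal completion of the decisions made so far, and stop.
> 2. For each newly revealed index $k$, in increasing order, choose $p^k$ to minimize $\sup_{y\in Y_k}\Psi_k(y)$.
> 3. Play $x_t=v_t+\sum_{j:\,\pi_j>0}\pi_j\,p_t^{t+j}$.

The analysis shows that step 2 is a convex-concave problem and that its minimum is attained.

### 4.2 Theoretical analysis

For Theorem 3 we need a slightly more general form of (4). In the *extended setting*:

- the $c_i$ are linear maps between Euclidean spaces;
- $\Pi$ is a linear map with $\ker\Pi\cap\ker c_0=\{0\}$;
- each $h_t$ is closed, proper and convex, with $h_t\ge\frac\lambda2\|\Pi\,\cdot\|^2$;
- $s_0=1$, and $h_t(0)$ is arbitrary.

In this setting, $\|y\|^2$ is replaced by $\|\Pi y\|^2$ in (6) and (8), and (6) is required for vector-valued $y$.

**Lemma 7.** *Given a $C$-certificate, TPA is well defined and $C$-competitive for $J$. The same holds in the extended setting.*

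*Proof.* We treat both settings together, with $\Pi=I$ in the basic one.

The coefficient of $y_t$ in (7) is $s_{k+1-t}$. The second line of (8) is therefore a quadratic function of $y$ whose homogeneous quadratic part is half the left side minus the right side of (6), evaluated at $(y_{t+k+1})_t$. This part is nonpositive. The first line of (8) is also concave, so $\Psi_k$ is concave. For $k=0$ only the homogeneous part is present, so $\Psi_0\le0$.

We show by induction that $\Psi_k\le0$ on $Y_k$. Write $G(p,y)$ for $\Psi_k(y)$ when $p^k=p$. This function is convex and lower semicontinuous in $p$.

Its sublevel sets in $p$ are compact. Indeed, all terms that depend on $p$ are nonnegative, so $\Pi p_t$ and $(Dz^k)_t$ are bounded on a sublevel set. Going through $t\in I_k$ in increasing order then bounds $c_0p_t$, and hence $p_t$.

If $p$ is the restriction $y|_{I_k}$, then $z^k=z^{k-1}$ and the new terms in the first line of (8) vanish. By (5) with $\sigma=1$,
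$$G(y|_{I_k},y)-\Psi_{k-1}(y)=\frac12\|b_k+(Dz^k)_k\|^2-\frac C2\|b_k+(Dy)_k\|^2-\frac C{2q}\|(D(y-z^k))_k\|^2\le0.$$
Since $Y_k\subseteq Y_{k-1}$, we obtain $G(y|_{I_k},y)\le0$ for all $y\in Y_k$.

Now take $y^1,\dots,y^n\in Y_k$ and a probability vector $\alpha$, and put $\bar y=\sum_j\alpha_jy^j$. Concavity gives
$$\sum_j\alpha_jG(\bar y|_{I_k},y^j)\le G(\bar y|_{I_k},\bar y)\le0.$$
By the minimax theorem, some $p$ in the convex hull of the $y^j|_{I_k}$ has $G(p,y^j)\le0$ for every $j$. The compact sets $\{p:G(p,y)\le0\}$, $y\in Y_k$, thus have the finite intersection property, so they have a common point. The function $\sup_yG(\cdot,y)$ is lower semicontinuous with compact sublevel sets. It therefore attains its minimum, which is at most zero. This completes the induction.

Finally, let $y$ be a comparator of finite cost, extended by zero after round $T$, and let $z=z^T$. Each $z_t$ is a convex combination of the points $p^i_t$, the point $y_t$, and the origin, which has weight $1-s_0$. Hence
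$$h_t(z_t)\le s_0h_t(y_t)+\sum_{i\le T:\ t\in I_i}\pi_{i-t}\big(h_t(p^i_t)-h_t(y_t)\big).$$
Sum over $t$, use $\Psi_T(y)\le0$, and drop the nonnegative sum over $t>T$ in (8). This gives
$$J(z)\le s_0\sum_{t=1}^Th_t(y_t)+\frac\mu2\|\Pi y\|^2+\frac C2\sum_{t=1}^T\|b_t+(Dy)_t\|^2\le C\,J(y),$$
where the last step uses $\frac\mu2\|\Pi y_t\|^2\le(C-s_0)h_t(y_t)$.

For $t\le T-w+1$ we have $s_{T+1-t}=0$, so $z_t$ equals the offset $x_t-v_t$ played in step 3. The remaining decisions are an optimal completion, so TPA pays at most $J(z)$. ∎

### 4.3 Lower bound

**Lemma 8.** *Let $C>1$. If no $C$-certificate exists, then in some finite dimension every randomized algorithm has an instance with $\mathbb E[\mathrm{ALG}]>C\cdot\mathrm{OPT}$.*

The proof is in Appendix A.1.

## 5 Squared movement

We now solve the certificate problem for $D=\Delta$.

**Lemma 9.** *Let $w\ge2$ and $C=1+q>1$. A $C$-certificate for $\Delta$ exists if and only if $\phi_w(q)\le\lambda$. In that case, the parameters (2) at a minimizer of (3) give the certificate*
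$$s_0=1-\delta,\qquad s_j=(1-\varepsilon)\,\frac{w-j}{w-1}\,(1+\theta)^{j-1}\quad(1\le j<w).\tag{9}$$

*Proof.* For fixed $q,\beta,\varepsilon$, the function
$$x\mapsto\frac{Cx}{q+\min\{\varepsilon,\sqrt{q\beta(1-\beta)x}\}}\tag{10}$$
is strictly increasing on $(0,\infty)$, because its reciprocal is strictly decreasing.

*Sufficiency.* We first check that (9) is a taper. We claim that $\theta/(1+\theta)\le1/(w-1)$.

If $\delta=\varepsilon$, then $\varepsilon^2\le q\beta(1-\beta)\eta$, and (2) gives $\theta\le\frac1{w-1}+\eta$. The claim follows from $\theta-\eta=\theta/(1+\theta)$.

If $\delta<\varepsilon$, then near the minimizer the objective depends on $\varepsilon$ only through $\theta$, and it is strictly increasing in $\theta$. So $\varepsilon$ is a local, and hence global, minimizer of the convex function $\varepsilon\mapsto\theta$. Comparison with $\varepsilon=0$ gives $\theta\le1/(w-1)$.

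The claim implies $(1+\theta)\frac{w-j-1}{w-j}\le1$ for $1\le j<w$, so $s_{j+1}\le s_j$. Also $s_1=1-\varepsilon\le s_0\le1$.

To verify (6), we use the ground-state substitution. It rests on the identity
$$(ag-a'g')^2=aa'(g-g')^2+(a-a')(ag^2-a'g'^2).$$
For $j\ge1$, let $\varphi_j=(1+\theta)^{1-j}$ and write $y_{-j}=\varphi_jg_j$. Put
$$\mathcal E=\sum_{j\ge1}\varphi_j\varphi_{j+1}(g_j-g_{j+1})^2.$$
With $(a,a')=(\varphi_j,\varphi_{j+1})$, the last term of the identity is $\frac\theta{1+\theta}y_{-j}^2-\theta y_{-j-1}^2$. Summing over $j$ gives
$$\sum_{t<0}\big((\Delta y)_t^2+\eta y_t^2\big)=\theta y_{-1}^2+\mathcal E.\tag{11}$$
Next take $(a,a')=(s_j\varphi_j,s_{j+1}\varphi_{j+1})$. Since $s_j\varphi_j=(1-\varepsilon)(w-j)_+/(w-1)$, the last terms telescope. Since $s_j\le1$, we obtain
$$\sum_{t<0}(\Delta Sy)_t^2\le\frac{(1-\varepsilon)^2}{w-1}y_{-1}^2+\mathcal E.\tag{12}$$
Let $e=y-Sy$, so that $e_{-1}=\varepsilon y_{-1}$ and $e_t=\delta y_t$ for $t\ge0$. For $\beta>0$, sum the inequality $(e_t-e_{t-1})^2\le e_t^2/\beta+e_{t-1}^2/(1-\beta)$ and use $\delta^2\le q\beta(1-\beta)\eta$. This yields
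$$\sum_{t\ge0}(\Delta e)_t^2\le\frac{\varepsilon^2y_{-1}^2}{1-\beta}+q\eta\sum_{t\ge0}y_t^2.\tag{13}$$
For $\beta=0$ we have $\delta=0$, and (13) is immediate.

By (12), (13) and the definition of $\theta$, the left side of (6) is at most
$$C\theta y_{-1}^2+\mathcal E+C\eta\sum_{t\ge0}y_t^2.$$
By (11), this is at most $C\sum_{t<0}(\Delta y)_t^2+C\eta\|y\|^2$. Since $C\eta=(q+\delta)\phi_w(q)\le\mu$, inequality (6) follows.

*Necessity.* Let $s$ be a $C$-certificate. Put $\bar\delta=1-s_0$, $\varepsilon=1-s_1\ge\bar\delta$ and $\bar\eta=\mu/C$. Define $\bar\theta>0$ by $\bar\theta^2/(1+\bar\theta)=\bar\eta$.

Test (6) with $y_t=(-1)^t$ for $0\le t<n$ and $y_t=0$ elsewhere. Letting $n\to\infty$ gives $4\bar\delta^2\le q\bar\eta$. Hence $\bar\delta^2=q\beta(1-\beta)\bar\eta$ for some $\beta\in[0,\frac12]$.

For the second test, take $y_{-j}=(1+\bar\theta)^{1-j}$ for $j\ge1$. A geometric sum gives
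$$\sum_{t<0}\big(C(\Delta y)_t^2+\mu y_t^2\big)=C\bar\theta.$$
The sequence $Sy$ goes from $0$ at time $-w$ to $1-\varepsilon$ at time $-1$, so $\sum_{t<0}(\Delta Sy)_t^2\ge(1-\varepsilon)^2/(w-1)$.

If $\bar\delta>0$, define $y_t$ for $t\ge0$ by $\bar\delta y_t=\varepsilon(-\rho)^{t+1}$, where $0<\rho<1$. Then
$$\frac Cq\sum_{t\ge0}(\Delta(y-Sy))_t^2-\mu\sum_{t\ge0}y_t^2=\frac{C\varepsilon^2}q\cdot\frac{(1+\rho)^2-\rho^2/(\beta(1-\beta))}{1-\rho^2}.$$
As $\rho\uparrow\beta/(1-\beta)$, this tends to $C\varepsilon^2/(q(1-\beta))$. If $\bar\delta=0$, then $\beta=0$, and taking $y_t=0$ for $t\ge0$ gives the same value.

Substituting into (6) yields $\bar\theta\ge\theta$, where $\theta$ is defined by (2) from $(q,\beta,\varepsilon)$. Thus $\bar\eta\ge\eta$. Since $\bar\delta\le\varepsilon$, the number $\lambda=C\bar\eta/(q+\bar\delta)$ is the value of (10) at $\bar\eta$. It is at least the value at $\eta$, which is at least $\phi_w(q)$. ∎

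**Lemma 10.** *For $w\ge2$, the function $\phi_w$ is continuous and strictly decreasing, and*
$$F_{w-1}(q)\le\frac1{\phi_w(q)}\le F_w(q).$$

In particular, $\phi_w$ is a bijection of $(0,\infty)$. By Lemma 9, a $(1+q)$-certificate exists exactly when $q\ge q^*$. Theorem 1 now follows from Lemmas 7 and 8. Lemma 10 and Corollary 2 are proved in Appendix A.2.

## 6 General movement costs

### 6.1 Smooth movement

We prove Theorem 3 by writing a smooth cost as a convex cost on an auxiliary variable plus a quadratic coupling.

*Proof of Theorem 3.* By Moreau's theorem (Bauschke and Combettes, 2011, Theorem 18.15), every convex $\ell$-smooth function on a Euclidean space has the form
$$M_t(\cdot)=\min_\xi\Big\{g_t(\xi)+\frac\ell2\|\cdot-\xi\|^2\Big\}$$
with $g_t$ closed, proper and convex. Note that $g_t\ge M_t\ge0$.

Use the decision $\tilde y_t=(y_t,\xi_{t,0},\dots,\xi_{t,m})$ and the hitting cost $h_t(y_t)+g_t(\xi_t)$, and put
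$$(D\tilde y)_t=\sqrt\ell\,(y_{t-i}-\xi_{t,i})_{i=0}^m,\qquad b_t=\sqrt\ell\,(v_{t-i})_{i=0}^m,\qquad\Pi\tilde y_t=y_t.$$
This is an instance of the extended setting. Minimizing over $\xi$ recovers the original cost minus $\sum_tf_t(v_t)$. By Lemma 7, it suffices to find a certificate.

Take $s_j=1-(j/w)^2$ for $0\le j<w$, and write $\chi_t=1-s_{-t}$. Fix $t$ and $i$, and put
$$a=y_{t-i}-\xi_{t,i},\qquad u=(\chi_{t-i}-\chi_t)y_{t-i}.$$
The $i$-th block of $(DS\tilde y)_t$ is $\sqrt\ell\,((1-\chi_t)a-u)$. For $t\ge0$, the $i$-th block of $(D(\tilde y-S\tilde y))_t$ is $\sqrt\ell\,u$. By (5), inequality (6) therefore follows from
$$\ell\sum_t\sum_{i=1}^m\frac{C\,(\chi_{t-i}-\chi_t)^2}{C-(1-\chi_t)^2}\,\|y_{t-i}\|^2\le q\lambda\|y\|^2.\tag{14}$$

Let $\tau=\min\{1,m/w\}$. Then $0\le\sqrt{\chi_{t-i}}-\sqrt{\chi_t}\le\tau$, so $(\chi_{t-i}-\chi_t)^2\le8\tau^2\chi_t+2\tau^4$. Also
$$\frac C{C-(1-\chi_t)^2}\le\frac{1+q}{q+\chi_t}\le\min\Big\{\frac1{\chi_t},\,1+\frac1q\Big\}.$$
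Each fraction in (14) is thus at most $10\tau^2+2\tau^4/q$. Hence (14) holds if $m\kappa(10\tau^2+2\tau^4/q)\le q$, and this is true for $q=(10m\kappa+\sqrt{2m\kappa})\tau^2$. ∎

### 6.2 Linear filters

The following two lemmas, together with Lemma 7, prove Theorem 4. Their proofs are in Appendices A.3 and A.4.

**Lemma 11.** *In case 1 of Theorem 4, there is a $(1+q)$-certificate with $q=O(w^{-2r})$. In case 2, there is one with $q=O(e^{-\tau w})$ for some $\tau>0$.*

**Lemma 12.** *Suppose that $D$ has a zero of multiplicity $r$ on the unit circle, and let $L>\lambda$. In every dimension, every randomized algorithm has ratio $1+\Omega(w^{-2r})$ on $L$-smooth costs satisfying Assumption 1.*

## 7 Conclusion

Replacing strong convexity by quadratic growth changes the benefit of predictions from exponential to polynomial. We found the exact optimal ratio for squared Euclidean movement, extended the rate $w^{-2}$ to all smooth convex movement costs with finite memory, and determined the exponent for every scalar filter with a zero on the unit circle. The exact lower bound uses a large dimension, so in a fixed dimension our results determine the exponent but not the leading constant. TPA also keeps all past functions, and it would be useful to attain the same ratio with bounded memory.

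## Disclosure of generative AI use

This paper, including its proofs, was written by an AI system (Claude). The proofs have not been refereed or machine-checked.

## Appendix A. Proofs of supporting results

### A.1 Proof of Lemma 8

**One revision that defeats every taper.** For finitely supported sequences $y,b$ with $b_t=0$ for $t<0$, put
$$\Gamma(s;y,b)=\|b+DSy\|^2+s_0\lambda\|y\|^2-C\big(\|b+Dy\|^2+\lambda\|y\|^2\big).$$
By (5), $\max_b\Gamma(s;y,b)$ is the left side minus the right side of (6). So every taper has a real pair $(y,b)$ with $\Gamma>0$.

The tapers form a compact convex set, and $\Gamma$ is continuous and convex in $s$. Hence finitely many pairs $(y^i,b^i)$, $1\le i\le n$, satisfy $\min_s\max_i\Gamma(s;y^i,b^i)>0$. By the minimax theorem, some convex combination of these $n$ functions is positive on all tapers. Scale each pair by the square root of its weight and stack the pairs. We obtain $\mathbb R^n$-valued sequences $\mathbf y,\mathbf b$ and a number $\gamma>0$ with
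$$\Gamma(s;\mathbf y,\mathbf b)\ge\gamma\qquad\text{for every taper }s.\tag{15}$$
Choose $N\ge w$ such that both sequences are supported in $[-N,N-m]$.

**The instance.** Let $H$ be a large integer, $T=H+2N$ and $\mathcal K=\{N+1,\dots,N+H\}$. Draw a word $\sigma\in\{1,\dots,H\}^T$ uniformly, and write $\sigma^k$ for its prefix of length $k$. Take orthonormal vectors $e_\nu$, one for each word $\nu$ of length at most $T$. Define
$$U_t(\sigma)=\sum_{k\in\mathcal K}\mathbf y_{t-k}\otimes e_{\sigma^k},\qquad B_t=\sum_{k\in\mathcal K}\mathbf b_{t-k}\otimes e_{\sigma^k}.$$
The norm $\rho_t=\|U_t(\sigma)\|$ does not depend on $\sigma$. The vector $B_t$ depends only on $\sigma^t$, and we use it as $b_t$ in (4).

Let $\mathcal A_t$ be the set of nonnegative weightings $\alpha$, with total mass $|\alpha|\le1$, of the words of length $T$ that begin with $\sigma^t$. Write $U_t[\alpha]=\sum_\nu\alpha(\nu)U_t(\nu)$. The hitting cost is
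$$h_t(z)=\max\Big\{\frac\lambda2\|z\|^2,\ \min_{\alpha\in\mathcal A_t}\Big(\frac\lambda2\rho_t^2|\alpha|+G\,\|z-U_t[\alpha]\|\Big)\Big\}.$$
Here $G$ bounds the norm of the gradient of the total movement cost, over all $\sigma$ and all paths with $\|z_t\|\le\rho_t$.

The function $h_t$ is finite and convex, depends only on $\sigma^t$, vanishes at $0$, and has $\lambda$-quadratic growth. Taking the point mass at $\sigma$ shows that $h_t(U_t(\sigma))=\frac\lambda2\rho_t^2$. By orthogonality, for every $\sigma$,
$$\mathrm{OPT}\le J(U(\sigma))=\frac H2\big(\lambda\|\mathbf y\|^2+\|\mathbf b+D\mathbf y\|^2\big).\tag{16}$$

**The online cost.** Let an online algorithm play the offsets $z_t$. Let $\alpha_t$ be the least-norm minimizer in the definition of $h_t(z_t)$, and put $z'_t=U_t[\alpha_t]$. By convexity and the choice of $G$, the movement cost of $z$ is at least that of $z'$ minus $G\sum_t\|z_t-z'_t\|$. Therefore
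$$2J(z)\ge\lambda\sum_{t=1}^T\rho_t^2|\alpha_t|+\sum_{t=1}^T\|B_t+(Dz')_t\|^2.\tag{17}$$

For $1\le t,k\le T$, let $a_{t,k}$ be the $\alpha_t$-mass of the words that begin with $\sigma^k$. These numbers have three properties.

- They are nonincreasing in $k$, and $a_{t,k}=|\alpha_t|$ for $k\le t$.
- For $k\ge t+w$, we have $\mathbb E\,a_{t,k}\le1/H$, because the letter $\sigma_{t+w}$ is independent of $(\sigma^{t+w-1},\alpha_t)$.
- For $k\in\mathcal K$, the component of $z'_t$ along $e_{\sigma^k}$ is $a_{t,k}\mathbf y_{t-k}$.

For $|i|\le N$, put
$$\bar a_i=\frac1H\sum_{k\in\mathcal K}\mathbb E\,a_{k+i,k},\qquad\bar\tau_i=\frac1H\sum_{k\in\mathcal K}\mathbb E|\alpha_{k+i}|.$$
In the second sum of (17), keep only the components along $e_{\sigma^k}$, $k\in\mathcal K$. Then apply Jensen's inequality to the expectation and to the average over $k$. This gives
$$\frac2H\,\mathbb E\,J(z)\ge\lambda\sum_i\bar\tau_i\|\mathbf y_i\|^2+\|\mathbf b+D(\bar a\mathbf y)\|^2.\tag{18}$$

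Define $s_j=\frac1H\sum_{t\in\mathcal K}\mathbb E\,a_{t,t+j}$ for $0\le j<w$. By the first property, $s$ is a taper. Shifting the range of summation by $|i|\le N$ changes each of these averages by at most $N/H$. Together with the first two properties, this gives
$$|\bar\tau_i-s_0|\le\frac NH,\qquad|\bar a_i-s_{-i}|\le\frac{N+1}H.$$
The right side of (18) is therefore at least $s_0\lambda\|\mathbf y\|^2+\|\mathbf b+DS\mathbf y\|^2-O(1/H)$, with a constant that does not depend on the algorithm or on $H$. By (15) and (16),
$$\frac2H\,\mathbb E\big[J(z)-C\cdot\mathrm{OPT}\big]\ge\gamma-O(1/H).$$
This is positive for large $H$, so some word $\sigma$ gives the required instance. ∎

### A.2 Proofs of Lemma 10 and Corollary 2

*Proof of Lemma 10.* Continuity holds because (3) minimizes a continuous function over a fixed compact set.

Suppose that $s$ is a $(1+q)$-certificate for $\lambda$, and let $q'>q$. Then $s$ is a $(1+q')$-certificate for
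$$\lambda'=\lambda\,\frac{q+1-s_0}{q'+1-s_0}<\lambda.$$
Indeed, in (6) the number $\mu$ is unchanged, $C/q$ decreases and $C$ increases. Taking $\lambda=\phi_w(q)$ in Lemma 9 gives $\phi_w(q')<\phi_w(q)$.

Write $C=1+q$. For all $\beta$ and $\varepsilon$, the Cauchy–Schwarz inequality gives
$$\theta\ge\frac1{C(w-1)+q(1-\beta)}\ge\frac1{Cw-1},\qquad\text{and hence}\qquad\eta\ge\frac1{C^2w^2}.$$
Since $\delta\le\frac12\sqrt{q\eta}$,
$$\frac{q+\delta}{C\eta}\le\frac q{C\eta}+\frac{\sqrt q}{2C\sqrt\eta}\le F_w(q).$$

For the other bound, let $x=C^{-2}(w-1)^{-2}$, and take $\beta=\frac12$ and $\varepsilon=\frac12\sqrt{qx}\le\frac14$. Then $\theta\le\theta_0$, where $\theta_0=\sqrt x+x/2$. Since $\theta_0^2\le x(1+\theta_0)$, we have $\eta\le x$. The monotonicity of (10) now gives
$$\phi_w(q)\le\frac{Cx}{q+\varepsilon}=\frac1{F_{w-1}(q)}.\qquad∎$$

*Proof of Corollary 2.* The first assertion is Lemma 10 at $q=q^*$.

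Write $F_n(q)=n^2q^2+n^2q+\frac n2\sqrt q$. At $q^*$, each of the three terms is at most $1/\lambda$ for $n=w-1\ge w/2$, and one of them is at least $1/(3\lambda)$ for $n=w$. So $q^*$ lies between $\frac13$ and $16$ times the stated minimum.

For fixed $\lambda$, the numbers $x_w=w\sqrt{q^*}$ are therefore bounded, and $q^*\to0$. The first assertion gives $x_w^2+x_w/2\to1/\lambda$. Hence $x_w\to(\sqrt{1+16/\lambda}-1)/4$. ∎

### A.3 Proof of Lemma 11

The letter $K$ denotes constants that do not depend on $w$ or $y$.

**Reduction to a commutator bound.** We use tapers with $s_0=1$. For a number $\iota\in(0,1]$, write
$$\chi_t=1-s_{-t},\qquad W_t=\chi_t+\iota,\qquad a=Dy,\qquad u_t=\sum_ic_i(\chi_{t-i}-\chi_t)y_{t-i}.$$
We claim that $s$ is a certificate with $q=O(\iota)$ as soon as every finitely supported $y$ satisfies
$$\|W^{-1/2}u\|^2\le\frac18\|W^{1/2}Dy\|^2+K\iota\|y\|^2.\tag{19}$$

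Let $q\ge\iota$. For $t<0$, we have $(DSy)_t=(1-\chi_t)a_t-u_t$. Using $W_t\le2$,
$$(DSy)_t^2-Ca_t^2\le-W_ta_t^2+2|a_tu_t|+u_t^2\le\frac{4u_t^2}{W_t}-\frac{W_t}2a_t^2.$$
For $t\ge0$, we have $W_t=\iota$ and $(D(y-Sy))_t=u_t$, so
$$\frac Cqu_t^2\le\frac{4u_t^2}{W_t}-\frac{W_t}2a_t^2+\frac\iota2a_t^2.$$
By (19) and $\|Dy\|\le K\|y\|$, the sum of these bounds over all $t$ is at most $K\iota\|y\|^2$. So (6) holds with $q=\iota\max\{1,K/\lambda\}$, which proves the claim.

We will also use the following consequence of the triangle inequality. If positive weights satisfy $\zeta_t\le\Lambda_i\zeta_{t-i}$ for all $t$ and $i$, then every Laurent series $Q$ satisfies
$$\|\zeta\,Qy\|\le\Big(\sum_i|Q_i|\Lambda_i\Big)\|\zeta y\|.\tag{20}$$
If a polynomial has no zero on the unit circle, then the Laurent coefficients of its reciprocal on that circle decay exponentially.

**No zero on the unit circle.** Let $n_t=\min\{w,(-t)_+\}$. Take
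$$\iota=\frac1{e^{\tau w}-1},\qquad\chi_t=\iota(e^{\tau n_t}-1),$$
with $w$ large enough that $\iota\le1$. Then $W_t=\iota e^{\tau n_t}\le e^{\tau|i|}W_{t-i}$. For all small $\tau$, we have $|u_t|\le K\tau W_t\sum_{i=1}^m|y_{t-i}|$, and (20) with $Q=1/D$ gives
$$\|W^{-1/2}u\|\le K\tau\|W^{1/2}y\|\le K\tau\|W^{1/2}Dy\|.$$
The constants are uniform for small $\tau$, so a sufficiently small fixed $\tau$ gives (19).

**Zeros on the unit circle.** Let $\varphi(x)=1-(1-x^{2r})^{r+1}$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. This function is nondecreasing and $C^r$. On $[0,1]$ it satisfies
$$x^{2r}\le\varphi(x)\le(r+1)x^{2r},\qquad|\varphi^{(k)}(x)|\le Kx^{2r-k}\quad(1\le k\le r).$$
Take $\chi_t=\varphi(-t/w)$, $\iota=w^{-2r}$ and $\zeta_t=1+n_t$. Then $W_t$ is within constant factors of $w^{-2r}\zeta_t^{2r}$, and
$$|(\Delta^k\chi)_t|\le Kw^{-2r}\zeta_t^{2r-\min\{k,r\}}\qquad(1\le k\le m).$$
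For $k\le r$ this follows from the derivative bound. For $k>r$, write $\Delta^k=\Delta^{k-r}\Delta^r$.

Expanding $X^i=(1-\Delta)^i$ gives
$$u_t=\sum_{k=1}^m(-1)^k(\Delta^k\chi)_t(D_ky)_t,\qquad D_k(X)=\frac{X^kD^{(k)}(X)}{k!}.$$
Therefore
$$\|W^{-1/2}u\|\le Kw^{-r}\Big(\|y\|+\sum_{k=1}^{r-1}\|\zeta^{r-k}D_ky\|\Big).\tag{21}$$

We bound the sum by a weighted interpolation inequality of Landau–Kolmogorov type. Let $R=\prod_\omega(X-\omega)$, where $\omega$ ranges over the distinct zeros of $D$ on the unit circle. Factor $D=R^rUV$ into real polynomials, where all zeros of $U$ lie on the circle and no zero of $V$ does. Put $g=Uy$ and
$$N_j=\|\zeta^jR^jg\|\qquad(0\le j\le r).$$
For $k\le r$, the polynomial $D_k$ is divisible by $R^{r-k}U$. Since $\zeta_t\le(1+|i|)\zeta_{t-i}$, applying (20) to powers of $\zeta$ gives
$$\|\zeta^{r-k}D_ky\|\le KN_{r-k},\qquad N_0\le K\|y\|,\qquad N_r\le K\|\zeta^rDy\|.\tag{22}$$

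The adjoint of $R$ is $R^*=R(1/X)=\pm X^{-\deg R}R$. Moreover, $|\zeta_{t+i}^{2j}-\zeta_t^{2j}|\le K\zeta_t^{2j-1}$ for $|i|\le m$. For $1\le j<r$, commute $R^*$ with the weight and apply the Cauchy–Schwarz inequality:
$$N_j^2=\big\langle R^*(\zeta^{2j}R^jg),\,R^{j-1}g\big\rangle\le K(N_{j+1}+N_j)N_{j-1}.$$
Hence $N_j\le\epsilon N_{j+1}+K_\epsilon N_{j-1}$ for every $\epsilon>0$.

Induction on $j$ improves this to $N_j\le\epsilon N_{j+1}+K_\epsilon N_0$ for every $\epsilon>0$. For the inductive step, use the statement for $j-1$ to bound $K_\epsilon N_{j-1}$ by $\frac12N_j+K'_\epsilon N_0$, and absorb $\frac12N_j$. Chaining these inequalities gives
$$N_j\le\epsilon N_r+K_\epsilon N_0\qquad(0\le j<r).$$
Together with (21) and (22), this yields
$$\|W^{-1/2}u\|\le K\epsilon\|W^{1/2}Dy\|+K_\epsilon w^{-r}\|y\|.$$
A sufficiently small fixed $\epsilon$ gives (19). ∎

### A.4 Proof of Lemma 12

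It suffices to treat $d=1$. In higher dimensions, give each further coordinate the cost $\frac\lambda2y^2$ and set $b_t=0$ there. The constants below depend only on $D$, $\lambda$ and $L$.

Label the rounds $t=-N+1,\dots,m-1$, where $N\ge\max\{w,2m\}$ is chosen at the end. All sums and norms range over these rounds.

**A slow mode.** Let $\omega$ be the given zero. Fix a smooth function $\psi:\mathbb R\to[0,1]$ with $\psi=0$ on $(-\infty,-1]$ and $\psi=1$ on $[-\frac12,\infty)$. Put
$$\hat\xi_t=\omega^{-t}\psi(t/N)\ \ (t<0),\qquad\hat\xi_t=0\ \ (t\ge0).$$
Since $\sum_ic_i\omega^ii^k=0$ for $0\le k<r$, Taylor's theorem gives $|(D\hat\xi)_t|\le KN^{-r}$ for $t<0$.

Put $\hat b_t=0$ for $t<0$, and
$$\hat b_t=-(D\hat\xi)_t=\sum_{i\le t}c_i\omega^{i-t}\qquad(0\le t<m).$$
These are the coefficients of the polynomial $D(X)/(1-X/\omega)$, which vanishes at $\omega$ to order exactly $r-1$. So the sequence $\vartheta_t=t^{r-1}\omega^t$, with $0^0=1$, satisfies $\sum_t\vartheta_t\hat b_t\ne0$. Let $(\xi,b')$ be the real part or the imaginary part of $(\hat\xi,\hat b)$, chosen so that
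$$\gamma=\Big|\sum_t\vartheta_tb'_t\Big|>0.$$
Neither $b'$ nor $\gamma$ depends on $N$.

Define
$$Q(z)=\frac12\|b'+Dz\|^2+\frac\lambda2\sum_{t\ge0}z_t^2.$$
Then $Q(\xi)\le KN^{1-2r}$ and $|\xi_t|\le1$.

Now suppose that $z_t=0$ for $t\le-w$. Because $\sum_ic_i\vartheta_{t+i}=0$ for every $t$, the sum $\sum_{t>-w}\vartheta_t(Dz)_t$ involves only $z_0,\dots,z_{m-1}$, with bounded coefficients. Also $\sum_{t>-w}|\vartheta_t|^2\le Kw^{2r-1}$. Hence
$$\gamma\le Kw^{r-1/2}\|b'+Dz\|+K\Big(\sum_{t\ge0}z_t^2\Big)^{1/2}.$$
It follows that, for some constant $c>0$,
$$Q(z)\ge c\,w^{1-2r}\qquad\text{whenever }z_t=0\text{ for all }t\le-w.\tag{23}$$

**A background on which the costs are flat.** Choose an odd $n$ such that $\varsigma=e^{2\pi\mathrm i/n}$ satisfies $D(\varsigma)\ne0$. Let $g_t=A\,\mathrm{Re}(\varsigma^t/D(\varsigma))$ during the game and $g_t=0$ afterwards, and put
$$G_t=-\sum_ic_ig_{t+i}.$$
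For $t<0$ we have $G_t=-A\cos(2\pi t/n)$. As $n$ is odd, a large constant $A$ ensures that $|G_t|\ge2\lambda L/(L-\lambda)$ for all $t<0$.

For $t<0$ with $G_t>0$, define $h_t$ by $h_t(0)=0$ and
$$h_t'(y)=\begin{cases}Ly,&y\le G_t/L,\\ G_t,&G_t/L\le y\le G_t/L+2,\\ L(y-2),&y\ge G_t/L+2,\end{cases}$$
and put $\bar y_t=G_t/L+1$. This function is convex and $L$-smooth. The lower bound on $G_t$ gives $h_t'(y)\ge\lambda y$ for $y\ge0$, so $h_t$ has $\lambda$-quadratic growth. For $t<0$ with $G_t<0$, reflect the construction. For $t\ge0$, take $h_t(y)=\frac\lambda2y^2$ and $\bar y_t=G_t/\lambda$. In all cases $h_t'(\bar y_t)=G_t$.

**The instance.** Draw a uniform sign $\sigma$ and set
$$b_t=g_t-(D\bar y)_t+\sigma b'_t,$$
where $\bar y_t=0$ before the game. Let $J_0=\sum_th_t(\bar y_t)+\frac12\|g\|^2$, so that $J_0\le KN$. Since $\langle g,Dz\rangle=-\sum_tG_tz_t$, the terms linear in $z$ from the background cancel, and
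$$J(\bar y+z)\ge J_0+\sigma\langle g,b'\rangle+Q(\sigma z).$$
Equality holds if $|z_t|\le1$ for all $t<0$. Taking $z=\sigma\xi$ gives
$$\mathbb E\,\mathrm{OPT}\le J_0+KN^{1-2r}.$$

Let an online algorithm with finite expected cost play $\bar y+z$. The sign first affects the function of round $0$, so $z_t$ is independent of $\sigma$ for $t\le-w$. Thus $\mathbb E[\sigma z]$ vanishes on those rounds. Jensen's inequality and (23) give
$$\mathbb E\,\mathrm{ALG}\ge J_0+c\,w^{1-2r}.$$

Choose $N$ to be a large constant multiple of $w$, so that $KN^{1-2r}\le\frac c2w^{1-2r}$. Then $\mathbb E\,\mathrm{ALG}-\mathbb E\,\mathrm{OPT}\ge\frac c2w^{1-2r}$, while $\mathbb E\,\mathrm{OPT}=O(w)$. For one of the two signs, the ratio is therefore $1+\Omega(w^{-2r})$. ∎
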